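\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{How to Rent GPUs on a Budget\\ When the Job Mix Never Settles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

A user who trains models in the cloud can finish a job sooner by running it on more GPUs, at the cost of a larger bill. Li, Berg, Mukhopadhyay and Harchol-Balter~\cite{rent} showed how to minimize mean response time under a time-average budget. Their optimal policy has \emph{fixed width}: each job starts on arrival and keeps a number of GPUs that depends only on its type. This policy is online, and yet no offline policy beats it. It underlies a recent cluster scheduler~\cite{boa} and a mean field optimal policy for clusters of fixed size~\cite{meanfield}.

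The theorem of~\cite{rent} needs no independence of any kind. It does need the load of each job type to converge to a known limit, as do the guarantees in~\cite{boa,meanfield}. Training workloads give reason to doubt this assumption, because the models in fashion keep changing. We determine the exact worst-case price of dropping it.

\vspace{3mm}
\noindent\textbf{The Problem.}
The user has a budget $b$ and a target $v$ for mean response time, and some offline policy meets both. The mix of job types may drift forever. For which factors $(\alpha,\beta)$ can an online policy guarantee mean response time $\alpha v$ with budget $\beta b$? When the loads converge and are known, $(1,1)$ is possible by~\cite{rent}.

Some loss should be expected. Mannor, Tsitsiklis and Yu~\cite{mannor} showed that the best reward in hindsight is in general unattainable under long-run constraints. The obstacle is now known as the spend-or-save dilemma. Braverman et al.~\cite{braverman} give tight regret bounds against benchmarks whose spending stays near a given plan, but our offline policy need not follow any known plan. Other work guarantees a fraction of the optimal reward~\cite{balseiro,immorlica}. This does not bound $\alpha$, since saving a fraction of the time that the optimum saves can leave a response time far above the optimum's. Online load balancing and packing algorithms~\cite{aspnes,azar} violate all constraints by one common factor, whereas a user may want $\beta$ very close to $1$. For that case the standard tool is to charge a fixed price for time, which gives $(\alpha,\beta)=(1+1/\eps,\,1+\eps)$; see Section~\ref{sec:menus}.

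\vspace{3mm}
\noindent\textbf{Our Model.}
A sample path is a sequence of jobs $j=1,2,\dots$, each with an arrival time $a_j$ (nondecreasing in $j$), a size $x_j>0$, and one of finitely many types. Each type has a speedup function $s$ on $[1,\infty)$ that is continuous, nondecreasing and concave in the usual sense, with $s(1)=1$ and $s(k)\le k$. At any moment a job either waits or holds a real number $k\ge1$ of GPUs and completes work at rate $s(k)$.

We call a path \emph{regular} if
\begin{equation}\label{eq:regular}
 j/a_j\to\lambda\in(0,\infty)\qquad\text{and}\qquad x_j/j\to0 .
\end{equation}
The well-behaved paths of~\cite{rent} are regular, but \eqref{eq:regular} says nothing about how often each type occurs. A \emph{unit path} has $a_j=j$ and $x_j=1$ for all $j$. On a unit path, only the sequence of types is unknown.

Let $T_j$ be the response time of job $j$ and $K(t)$ the number of GPUs rented at time $t$. Since averages need not converge, we set
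\[
 \bar T=\limsup_{n\to\infty}\frac1n\sum_{j\le n}T_j,
 \qquad
 \bar B=\limsup_{t\to\infty}\frac1t\int_0^tK(\tau)\,d\tau .
\]
A pair $(v,b)$ of positive numbers is \emph{feasible} on a path if some offline policy has $\bar T\le v$ and $\bar B\le b$. An online policy knows the speedup functions and $\lambda,v,b$. It learns the type and size of each job on arrival, and it may randomize.

We say that $(\alpha,\beta)$ is \emph{achievable} if, for every finite set of types and all $\lambda,v,b$, some online policy has
\begin{equation}\label{eq:goal}
 \bar T\le\alpha v\qquad\text{and}\qquad\bar B\le\beta b
\end{equation}
with probability 1 on every regular path of rate $\lambda$ on which $(v,b)$ is feasible.

\vspace{3mm}
\noindent\textbf{Our Results.}
We find all achievable pairs (Theorem~\ref{thm:main}). For $0<\eps\le1/2$, the best response time factor at budget $(1+\eps)b$ is exactly $1+A(\eps)$, where $A$ is given by an explicit optimization problem. This factor lies within $1$ of $\ln(1/\eps)$. The frontier is symmetric in $\alpha$ and $\beta$, and it passes through $(3/2,3/2)$. Our lower bound holds for randomized policies on unit paths, with a number of types that depends on $\eps$. The matching policy is deterministic and never queues or resizes a job. Unlike the policy of~\cite{rent}, it uses job sizes.

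Fixed widths are exponentially worse. Their tight worst-case factor is $1+1/(4\eps)$, even if the widths are chosen with knowledge of the whole path (Theorem~\ref{thm:fixed}). Table~\ref{tab:compare} compares these factors. Finally, the target $v$ cannot be withheld: without it, no online policy guarantees any finite pair $(\alpha,\beta)$ for all sets of types (Theorem~\ref{thm:notarget}).

\begin{table}[t]
\centering
\caption{Worst-case response time factor $\alpha$ at budget $(1+\eps)b$.}
\label{tab:compare}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccc}
\hline
 & $\alpha$ & $\eps=0.5$ & $0.1$ & $0.01$ & $0.001$\\
\hline
Fixed price guarantee & $1+1/\eps$ & $3$ & $11$ & $101$ & $1001$\\
Best fixed widths & $1+1/(4\eps)$ & $1.5$ & $3.5$ & $26$ & $251$\\
Best online policy & $1+A(\eps)$ & $1.5$ & $\le3.31$ & $\le5.61$ & $\le7.91$\\
\hline
\end{tabular}
\end{table}

Our proofs adapt three known ideas. Rising prices that may stop at any moment are the classical adversary in one-way trading~\cite{elyaniv}. Epochs that dwarf their past are used in~\cite{mannor}. Charging an arrival against the cheapest item currently held comes from online assignment with free disposal~\cite{feldman}.

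\section{Results and Analysis}
\label{sec:analysis}

We first define the function $A$ and then state our three theorems.

\begin{definition}[Chains]\label{def:chain}
A \emph{chain above} $z>0$ is a finite, possibly empty, sequence $\theta_1<\dots<\theta_r$ with $\theta_1>\theta_0:=z$. Its \emph{gain} and \emph{weight} are
\[
 g=\sum_{i=1}^r\Big(1-\frac{\theta_{i-1}}{\theta_i}\Big),\qquad w=\sum_{i=1}^r\theta_i .
\]
\end{definition}

\begin{definition}[The frontier, $A$]\label{def:A}
For $\mu>0$, let $h_\mu(z)$ be the supremum of $g-\mu w$ over all chains above $z$. For $0<\eps\le1/2$, let
\begin{equation}\label{eq:A}
 A(\eps)=\min_{\mu>0}\big\{\mu+h_\mu(\eps)\big\}.
\end{equation}
\end{definition}

\begin{theorem}[The exact tradeoff]\label{thm:main}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] The pair $(\alpha,1+\eps)$ is achievable if and only if $\alpha\ge1+A(\eps)$.
\item[(b)] The pair $(1+\eps,\beta)$ is achievable if and only if $\beta\ge1+A(\eps)$.
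\item[(c)] We have $\ln(1/\eps)-2\le A(\eps)\le\ln(1/\eps)$, and $A(\eps)=1-\eps$ for $\eps\ge2/5$.
\end{enumerate}
\end{theorem}

Since $A(1/2)=1/2$ and $A(\eps)\to\infty$ as $\eps\to0$, this settles every pair. All pairs with $\min\{\alpha,\beta\}\ge3/2$ are achievable, and none with $\min\{\alpha,\beta\}\le1$ is.

\begin{theorem}[Fixed widths]\label{thm:fixed}
Let $\alpha,\beta>1$. If $(\alpha-1)(\beta-1)>1/4$, then $(\alpha,\beta)$ is achievable by a fixed width policy. If $(\alpha-1)(\beta-1)<1/4$, there is a unit path with a feasible pair $(v,b)$ on which every fixed width policy violates~\eqref{eq:goal}.
\end{theorem}

\begin{theorem}[The target is needed]\label{thm:notarget}
For all $\alpha,\beta\ge1$ there are a finite set of types and a budget $b$ with the following property. For every online policy that is not told $v$, there are a unit path and a value $v$ such that $(v,b)$ is feasible and the policy violates \eqref{eq:goal} with positive probability.
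\end{theorem}

\noindent\textbf{Outline of our proof:}
Section~\ref{sec:menus} replaces each job by a convex menu of (time, money) outcomes. Section~\ref{sec:A} proves Theorem~\ref{thm:main}(c) and finds two chains that certify the value of $A$. Sections~\ref{sec:policy} and~\ref{sec:lower} prove the two directions of parts (a) and (b). The policy uses $h_\mu$ as a potential function, and the lower bound turns the two chains into a workload. Sections~\ref{sec:fixed} and~\ref{sec:notarget} prove Theorems~\ref{thm:fixed} and~\ref{thm:notarget}.

\subsection{Jobs as menus}\label{sec:menus}

Measure response time in units of $v$, and GPU-hours (``money'') in units of $b/\lambda$. The pair $(v,b)$ then allows one unit of each per job. The \emph{outcome} of a completed job is the pair $(u,y)$ of time and money that it used. The \emph{menu} $F_j$ of job $j$ is the closure of
\[
 \Big\{(u,y):\ u\ge\frac{x_j}{v\,s(k)}\ \text{ and }\ y\ge\frac{\lambda x_jk}{b\,s(k)}\ \text{ for some }k\ge1\Big\},
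\]
where $s$ is the job's speedup function.

\begin{lemma}[Menus]\label{lem:menu}
On a regular path, the following hold.
\begin{enumerate}
\item[(a)] Every possible outcome of job $j$ lies in $F_j$, and $F_j$ is convex.
\item[(b)] If $(v,b)$ is feasible, there are points $(u_j^*,y_j^*)\in F_j$ with
\[
 \sum_{j\le n}u_j^*\le n+o(n),\qquad \sum_{j\le n}y_j^*\le n+o(n).
\]
\item[(c)] Suppose that points $(u_j,y_j)\in F_j$ satisfy $\sum_{j\le n}u_j\le\alpha n+o(n)$ and $\sum_{j\le n}y_j\le\beta n+o(n)$. Then \eqref{eq:goal} holds for a policy that starts each job on arrival at a constant width. The policy is online if the points are chosen online.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the job runs for total time $\tau$ at average width $k$. Jensen's inequality gives $x_j\le\tau s(k)$. Hence the constant width $k$ uses no more time and no more money. Doing a fraction of the work at one width and the rest at another produces the corresponding convex combination of outcomes, so $F_j$ is convex.

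(b) Fix an offline policy that meets $(v,b)$, and let $\delta_j=(j\max_{i\le j}x_i)^{1/2}$. This sequence is nondecreasing, and \eqref{eq:regular} gives $\delta_j=o(j)$ and $x_j=o(\delta_j)$. Call job $j$ \emph{late} if $T_j>\delta_j$. The late jobs among the first $n$ have total size at most $\sum_{j\le n}(x_j/\delta_j)T_j$, which is $o(n)$ because $\sum_{j\le n}T_j=O(n)$.

Assign each late job its outcome at width 1. This contributes $o(n)$ to both sums. Assign every other job its actual outcome. The bound on time is immediate. The jobs $j\le n$ that are not late finish by $a_n+\delta_n=n/\lambda+o(n)$, so they use at most $bn/\lambda+o(n)$ GPU-hours.

(c) Run job $j$ at a width whose outcome is at most $(u_j+2^{-j},y_j+2^{-j})$, and rent no idle GPUs. The money spent by time $t$ is at most the total money of the $\lambda t+o(t)$ jobs that have arrived by then. \qedwhite
\end{proof}

For example, choosing the point of $F_j$ that minimizes $\eps u+y$ gives $\sum_{j\le n}(\eps u_j+y_j)\le(1+\eps)n+o(n)$. This is the fixed price guarantee in Table~\ref{tab:compare}.

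\subsection{The frontier}\label{sec:A}

We will use two elementary bounds. For a nonempty chain above $z$,
\begin{equation}\label{eq:elem}
 g\le\ln\frac{\theta_r}{z}\le\ln\frac wz,
 \qquad\quad
 1-\frac{\theta_{i-1}}{\theta_i}-\mu\theta_i\le1-2\sqrt{\mu\theta_{i-1}} .
\end{equation}
The empty chain gives $h_\mu\ge0$. By \eqref{eq:elem}, $h_\mu(z)$ is finite, and it is zero when $\mu z\ge1/4$. Lowering $z$ can only raise the gain of a chain, so $h_\mu$ is nonincreasing. Prepending $\theta$ to a chain above $\theta$ gives
\begin{equation}\label{eq:bellman}
 h_\mu(z)\ge1-z/\theta-\mu\theta+h_\mu(\theta)\qquad\text{for }\theta>z .
\end{equation}

The function $\phi(\mu)=\mu+h_\mu(\eps)$ is convex and finite on $(0,\infty)$. It tends to infinity at both ends, because gains are unbounded. So the minimum in \eqref{eq:A} is attained at some $\mu^*$. Since $\phi(\mu)=\mu$ for $\mu\ge1/(4\eps)$, we have $\mu^*\le1/(4\eps)$.

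\begin{lemma}[Size of $A$]\label{lem:size}
Theorem~\ref{thm:main}(c) holds.
\end{lemma}

\begin{proof}
If $\eps\le1/e$, take $\mu=1$. By \eqref{eq:elem}, every chain has $g-w\le\ln(1/\eps)-1$, so $A(\eps)\le\ln(1/\eps)$. If $\eps>1/e$, then $A(\eps)\le1/(4\eps)<e/4<\ln2\le\ln(1/\eps)$.

For lower bounds, note that $A(\eps)\ge g$ for every chain above $\eps$ with $w\le1$. Let $r\ge0$ be the largest integer with $(r+1)(r+2)\le1/\eps$, and take the chain with terms $1/(i(i+1))$ for $i=r,\dots,1$. Its weight is less than 1. The harmonic numbers satisfy $H_n\ge\ln(n+\frac12)+\frac12$, so its gain is at least
\[
 \sum_{i=1}^r\frac2{i+2}=2H_{r+2}-3\ge2\ln(r+\tfrac52)-2\ge\ln(1/\eps)-2 .
\]

The one-term chain $(1)$ gives $A(\eps)\ge1-\eps$. Now let $\eps\ge2/5$ and $\mu=\eps$. It remains to show that every chain has $g-\eps w\le1-2\eps$. We use induction on the length $r$, the case $r=0$ being clear. Put $\omega=\sqrt{\eps\theta_{r-1}}$. The last term contributes at most $1-2\omega$, which settles $r=1$. For $r\ge2$ we may assume $\omega\le1/2$, since otherwise we can drop the last term. The earlier terms contribute at most $\ln(\theta_{r-1}/\eps)-\eps\theta_{r-1}$. Thus
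\[
 g-\eps w\le2\ln(\omega/\eps)-\omega^2+1-2\omega\le-2\ln(2\eps)-\tfrac14\le1-2\eps .
\]
The second inequality holds because its left side increases in $\omega$ on $(0,1/2]$. The third holds because $2\eps-2\ln(2\eps)$ decreases on $[2/5,1/2]$ and is less than $1.247$ at $2/5$. \qedwhite
\end{proof}

The next lemma gives the dual description of $A$ that our adversary will use.

\begin{lemma}[Two extremal chains]\label{lem:chains}
There are nonempty chains $(\theta_i)$ and $(\theta_i')$ above $\eps$, possibly equal, and $m\in(0,1)$, such that their weights and gains satisfy
\[
 mw+(1-m)w'=1,\qquad mg+(1-m)g'=A(\eps).
\]
Moreover, $\theta_1\le\min\{1,\theta_1'\}$, and $\theta_1'\le\theta_2$ if $\theta_2$ exists.
\end{lemma}

\begin{proof}
For $\mu\ge\mu^*/2$, the chains with $g-\mu w\ge0$ have bounded weight by \eqref{eq:elem}, and hence bounded length. If we allow $\theta_i=\theta_{i-1}$, they lie in a compact set. Deleting a repeated term keeps $g$ and lowers $w$, so no maximizer has one. Hence $h_\mu(\eps)$ is attained by a chain, and limits of maximizers as $\mu\to\mu^*$ are maximizers at $\mu^*$.

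A maximizer at $\mu$ satisfies
\[
 \mu+g-\mu w=\phi(\mu)\ge\phi(\mu^*)\ge\mu^*+g-\mu^*w,
\]
so $(\mu-\mu^*)(1-w)\ge0$. Letting $\mu\to\mu^*$ from both sides, we obtain a maximizer at $\mu^*$ of weight at most 1 and another of weight at least 1.

Suppose the first is empty. Then $h_{\mu^*}(\eps)=0$, and the chain $(2\eps)$ forces $\mu^*=1/(4\eps)$. By \eqref{eq:elem}, the only nonempty maximizer is then $(2\eps)$. So $2\eps\ge1$, and this chain has weight exactly 1.

If some maximizer has weight exactly 1, use it twice with $m=1/2$. Otherwise both maximizers are nonempty, and we mix them so that the mean weight is 1. In either case the mean gain is $h_{\mu^*}(\eps)+\mu^*=A(\eps)$.

Name the chains so that $\theta_1\le\theta_1'$. One of them has weight at most 1, so $\theta_1\le1$. Suppose $\theta_2<\theta_1'$. The chains $(\theta_2,\theta_3,\dots)$ and $(\theta_1,\theta_1',\theta_2',\dots)$ have the same total weight as our two chains. Their total gain is larger by $(\theta_1-\eps)(1/\theta_2-1/\theta_1')>0$, which contradicts maximality. \qedwhite
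\end{proof}

\subsection{The online policy}\label{sec:policy}

In this subsection, $\mu=\mu^*$, $h=h_\mu$ and $L=1/\mu\ge4\eps$.

We view a job as a row of instants, each of which can be endured or bought off at a price. For a menu $F$, let $C(u)=\min\{y:(u,y)\in F\}$, with $\min\emptyset=\infty$. This function is convex, nonincreasing and lower semicontinuous. Let $C_\infty\ge0$ be its limit at infinity, and let $\hat u\ge0$ minimize $Lu+C(u)$. The \emph{price} of instant $u$ is
\[
 \theta(u)=L\quad\text{for }u<\hat u,\qquad\quad\theta(u)=-C'(u)\quad\text{for }u\ge\hat u,
\]
where $C'$ is the right derivative. By the choice of $\hat u$, the function $\theta$ is nonincreasing with values in $[0,L]$, and
\begin{equation}\label{eq:price}
 C(u)\ge C_\infty+\int_u^\infty\theta\quad\text{for all }u\ge0,\text{ with equality for }u\ge\hat u .
\end{equation}
Integrals without limits are over $(0,\infty)$. Since $\mu\theta\le1$, \eqref{eq:price} implies
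\begin{equation}\label{eq:total}
 \mu\int\theta\le u^*+\mu y^*\qquad\text{for all }(u^*,y^*)\in F .
\end{equation}

Suppose we are willing to pay $z(u)\ge\eps$ toward instant $u$. We then endure the fraction
\begin{equation}\label{eq:f}
 f(u)=\begin{cases}
 1 & \text{if }u<\hat u,\\
 1-z(u)/\theta(u) & \text{if }u\ge\hat u\text{ and }\theta(u)>z(u),\\
 0 & \text{otherwise.}
 \end{cases}
\end{equation}
The total $\int f$ is at least $\hat u$, and it is finite because $\theta$ is integrable. As $\theta$ is nonincreasing and $0\le f\le1$, we have $\int f\theta\le\int_0^{\int f}\theta$. Therefore
\begin{equation}\label{eq:pay}
 C\Big(\int f\Big)\le C_\infty+\int(1-f)\theta\le C_\infty+\int\min\{\theta,z\}.
\end{equation}

\begin{definition}[Voucher policy]\label{def:voucher}
The policy keeps a stock of divisible \emph{vouchers}, that is, a finite measure on the set of values $[\eps,L]$. The stock is initially empty. When job $j$ arrives, with functions $C_j$ and $\theta_j$, the policy does the following.
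\begin{enumerate}
\item Add a unit mass of vouchers of value $\eps$.
\item List the values in the stock in nondecreasing order as $z_j(u)$ for $0<u\le j$, and put $z_j(u)=L$ for $u>j$.
\item Form $f_j$ from $\theta_j$ and $z_j$ by \eqref{eq:f}. Choose $u_j=\int f_j$ and $y_j=C_j(u_j)$.
\item For $0<u\le j$, raise the value of voucher $u$ to $\max\{z_j(u),\theta_j(u)\}$.
\end{enumerate}
\end{definition}

A voucher stands for one unit of time that the offline policy may endure. If two instants meet the same voucher, the offline policy can use that unit on only one of them and must pay for the other. So we can afford to pay the smaller of their prices. Only the initial value $\eps$ is not covered in this way, as we now show.

For the next two lemmas, fix the points $(u_j^*,y_j^*)$ of Lemma~\ref{lem:menu}(b), and let
\[
 D_n=\max_{0\le i\le n}\Big(\sum_{j\le i}u_j^*-i\Big)=o(n).
\]

\begin{lemma}[Budget of the voucher policy]\label{lem:money}
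For all $n$,
\[
 \sum_{j\le n}y_j\le\sum_{j\le n}y_j^*+\eps n+LD_n .
\]
\end{lemma}

\begin{proof}
For $0<p<L$, let $\ell_j(p)$ be the length of $\{u:\theta_j(u)>p\}$, and let $\Delta_j(p)$ be the length of $\{u:z_j(u)\le p<\theta_j(u)\}$. By \eqref{eq:price} and \eqref{eq:pay},
\begin{equation}\label{eq:levels}
 y_j-y_j^*\le\int_0^{u_j^*}\theta_j-\int(\theta_j-z_j)^+
 =\int_0^L\big(\min\{u_j^*,\ell_j(p)\}-\Delta_j(p)\big)\,dp .
\end{equation}
We sum the last integrand over $j\le n$. For $p<\eps$, the sum is at most $n+D_n$.

Now fix $p\in[\eps,L)$. Let $Q_j$ be the mass of vouchers of value at most $p$ after job $j$, with $Q_0=0$. The sets $\{z_j\le p\}$ and $\{\theta_j>p\}$ are both initial intervals, so
\[
 \Delta_j=\min\{Q_{j-1}+1,\ell_j\},\qquad Q_j=Q_{j-1}+1-\Delta_j .
\]
Let $i\le n$ be the last index with $Q_i=0$. Then $\sum_{j\le i}\Delta_j=i$, and $\Delta_j=\ell_j$ for $i<j\le n$. Hence
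\[
 \sum_{j\le n}\min\{u_j^*,\ell_j\}\le i+D_n+\sum_{i<j\le n}\ell_j=D_n+\sum_{j\le n}\Delta_j .
\]
So for $p\ge\eps$ the sum is at most $D_n$. Integrating over $p$ proves the lemma. \qedwhite
\end{proof}

\begin{lemma}[Response time of the voucher policy]\label{lem:time}
For all $n$,
\[
 \sum_{j\le n}u_j\le\sum_{j\le n}(u_j^*+\mu y_j^*)+n\,h(\eps).
\]
\end{lemma}

\begin{proof}
At every $u$,
\[
 f_j\le\mu\theta_j+h(z_j)-h(\max\{z_j,\theta_j\}).
\]
In the first case of \eqref{eq:f}, this holds because $\mu\theta_j=1$ and $h$ is nonincreasing. In the second case it is \eqref{eq:bellman}. In the third it reads $0\le\mu\theta_j$.

Let $\Phi_j\ge0$ be the integral of $h$ over the stock after job $j$, with $\Phi_0=0$. The two $h$ terms above cancel for $u>j$. Integrating and using \eqref{eq:total} therefore gives
\[
 u_j\le u_j^*+\mu y_j^*+\Phi_{j-1}+h(\eps)-\Phi_j .
\]
Summing over $j\le n$ proves the lemma. \qedwhite
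\end{proof}

By Lemmas~\ref{lem:menu}, \ref{lem:money} and~\ref{lem:time}, the voucher policy achieves $\beta=1+\eps$ and $\alpha=1+\mu+h(\eps)=1+A(\eps)$.

Lemmas~\ref{lem:money} and~\ref{lem:time} use only that each menu is a nonempty, closed, convex and upward closed subset of the nonnegative quadrant. This remains true when the two coordinates are exchanged. Running the policy on the reflected menus thus achieves $(1+\eps,1+A(\eps))$. This proves the ``if'' direction of Theorem~\ref{thm:main}(a) and (b).

\subsection{The matching lower bound}\label{sec:lower}

All three of our lower bounds use unit paths built from the same parts.

\vspace{2mm}
\noindent\textbf{Types.}
Fix a small $\eta>0$, and let $R=\eta^{-2}$ and $W=(R+\eta)/\eta$. For $p\ge0$, \emph{type $p$} has the speedup function
\[
 s_p(k)=\min\Big\{1+\frac{k-1}{1+pW},\ W\Big\}.
\]
At the smallest width with speed $s\in[1,W]$, a job takes time $1/s$ and uses $1+pW(1-1/s)$ GPU-hours.

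In the lower bounds we change units: response time is measured in units of $1/(R+\eta)$ and money in units of $1/\eta$ GPU-hours. The clock is not rescaled. A type-$p$ job can run \emph{narrow} ($s=1$), with outcome $(\eta+R,\eta)$, or \emph{wide} ($s=W$), with outcome $(\eta,\eta+pR)$. We call the excess over $(\eta,\eta)$ the \emph{surcharge}. Intermediate speeds trace the segment between these outcomes. By Lemma~\ref{lem:menu}(a), every outcome satisfies
\begin{equation}\label{eq:halfplane}
 pu+y\ge pR .
\end{equation}
Jobs of type 0 are \emph{fillers}. They can be run with no surcharge.

\vspace{2mm}
\noindent\textbf{Blocks.}
For $0<\xi,\zeta\le1/\eta$, a \emph{$(\xi,\zeta)$-block} at scale $N$ consists of $\lfloor\xi N/R\rfloor$ consecutive jobs of type $\zeta/\xi$. It has at most $\eta N$ jobs. Run narrow, its surcharge is at most $\xi N$ time. Run wide, its surcharge is at most $\zeta N$ money. Its \emph{checkpoint} is the arrival time of its last job.

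Let $U(t)$ be the total time that jobs have spent in the system up to time $t$, and $V(t)$ the money spent up to $t$. For a deterministic online policy, both depend only on the arrivals up to $t$. The next lemma shows that a policy cannot put off paying for a block.

\begin{lemma}[Paying for a block]\label{lem:block}
Fix $\eta,\xi,\zeta$ and a constant $\Gamma$. Suppose that $U(t)\le\Gamma N$ at the checkpoint $t$ of a $(\xi,\zeta)$-block. Let $U'N$ and $V'N$ be the time and money used by the jobs of the block that are complete at $t$. Then, uniformly over policies,
\[
 U'/\xi+V'/\zeta\ge1-O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Jobs arrive at distinct integer times. If $\ell$ jobs are present at $t$, their ages add up to at least $\ell(\ell-1)/2$, so $\ell=O(\sqrt N)$. Now sum \eqref{eq:halfplane} over the $\xi N/R-O(\sqrt N)$ completed jobs of the block, and divide by $\zeta N$. \qedwhite
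\end{proof}

\noindent\textbf{Epochs.}
Our paths are sequences of epochs. An epoch of scale $N$ extends a finite path of at most $\sqrt N$ jobs. It contains a bounded number of blocks, none of which starts before a fixed positive fraction of $N$. All its other jobs are fillers, and it ends with its last block.

Earlier epochs have total surcharge $O(\sqrt N)$, which is $o(n)$ for every index $n$ from the first block onward. Lemma~\ref{lem:menu}(c) then gives the following test for feasibility, stated in the new units.
\begin{itemize}
\item[(F)] Suppose that in all but finitely many epochs, the blocks can be run narrow or wide so that, for every $n$, the epoch's jobs of index at most $n$ have surcharge at most $\kappa n$ time and $n$ money. Then $(v,b)=(\kappa+\eta,1+\eta)$ is feasible.
\end{itemize}

We can now finish the proof of Theorem~\ref{thm:main}. The adversary offers to sell time at rising prices. After each offer it may send a block that forces the policy to spend money, and this threat limits what the policy can buy.

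\begin{lemma}[Lower bound]\label{lem:lower}
Let $0<\eps\le1/2$ and $0<\alpha<1+A(\eps)$. Neither $(\alpha,1+\eps)$ nor $(1+\eps,\alpha)$ is achievable, even on unit paths.
\end{lemma}

\begin{proof}
We first treat $(\alpha,1+\eps)$. Merge the two chains of Lemma~\ref{lem:chains} into a list $p_1\le\dots\le p_d$ with $p_1=\theta_1$ and $p_2=\theta_1'$. Let $m_i$ be $m$ if $p_i$ comes from the first chain, and $1-m$ otherwise. Let $q_i$ be the predecessor of $p_i$ in its own chain, so $q_1=q_2=\eps$. Then
\begin{equation}\label{eq:merged}
 \sum_{i=1}^dm_ip_i=1,\qquad\sum_{i=1}^dm_i\Big(1-\frac{q_i}{p_i}\Big)=A(\eps).
\end{equation}
Put $t_1=m$, put $t_i=1$ for $i\ge2$, and let $P_i=\sum_{l\le i}m_lq_l$.

Among the indices $l\le i$, call the last one from each chain a \emph{top}. The values $m_l$ of the tops add up to $t_i$. Each other index is the predecessor of exactly one index up to $i$, so the values $m_lp_l$ of the other indices add up to $P_i-\eps t_i$. This is zero for $i=1$ and less than 1 in general. Hence
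\[
 \sigma_i:=(1+\eps)t_i-P_i\in(0,1].
\]

\emph{The epoch.}
Block $i$ is an $(m_i,m_ip_i)$-block. Block 1 starts at time $\lceil mN\rceil$. Blocks $2,\dots,d$ follow one another from time $N$. We take $\eta<(1-m)/3$, so they do not overlap block 1. The epoch has $d+1$ possible endings:
\begin{itemize}
\item Ending $i$, for $1\le i\le d$, stops after block $i$ and appends a $(\sigma_i/\eta,\sigma_i)$-block.
\item Ending 0 appends a $(1,1/\eta)$-block after block $d$.
\end{itemize}
Only the types $0,\eta,1/\eta,p_1,\dots,p_d$ occur. We set $v=b=1+\eta$.

\emph{Feasibility.}
In ending 0, run blocks $1,\dots,d$ wide and the appended block narrow. By \eqref{eq:merged}, the surcharge is at most $N$ in each resource. In ending $i\ge1$, run the top blocks narrow and all others, including the appended block, wide. The surcharge is at most $t_iN$ in each resource.

No surcharge occurs before index $mN$, which verifies (F) with $\kappa=1$ for ending 1. In every other ending, the only block before index $N$ is block 1. Its surcharge is at most $mN$ either way, because $p_1\le1$. So (F) holds for these endings too, and $(v,b)$ is feasible for every sequence of endings.

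\emph{Every deterministic policy fails in some ending.}
Say that a policy \emph{fails} at $t$ if
\[
 U(t)>(1+\eta)\,\alpha v\,t\qquad\text{or}\qquad V(t)>(1+\eta)(1+\eps)\,b\,t .
\]
A policy that fails at arbitrarily large times violates \eqref{eq:goal}.

Suppose a deterministic policy fails at no checkpoint of the epoch, in any ending. Let $U_lN$ and $V_lN$ be the time and money used by the jobs of block $l$ that are complete at its checkpoint. These numbers are the same in all endings that contain block $l$. Below, the constants in $O(\cdot)$ depend only on $\eps$, $\alpha$ and the two chains. We take $N$ so large that the error in Lemma~\ref{lem:block} is at most $\eta$.

Ending $i\ge1$ is over by time $(t_i+O(\eta))N$. Up to then the appended block uses $O(N)$ time, so by Lemma~\ref{lem:block} it uses at least $(\sigma_i-O(\eta))N$ money. Since the policy does not fail, $\sum_{l\le i}V_l+\sigma_i\le(1+\eps)t_i+O(\eta)$. That is,
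\[
 \sum_{l\le i}(V_l-m_lq_l)\le O(\eta)\qquad\text{for }i=1,\dots,d .
\]
The numbers $1/p_l$ are positive and nonincreasing, so summation by parts gives
\begin{equation}\label{eq:abel}
 \sum_{l=1}^d\frac{V_l}{p_l}\le\sum_{l=1}^d\frac{m_lq_l}{p_l}+O(\eta).
\end{equation}

Ending 0 is over by time $(1+O(\eta))N$. Up to then the appended block uses $O(N)$ money, so it uses at least $(1-O(\eta))N$ time. Lemma~\ref{lem:block} also gives $U_l\ge m_l-V_l/p_l-O(\eta)$. Since the policy does not fail, \eqref{eq:merged} and \eqref{eq:abel} yield
\[
 \alpha\ge1+\sum_{l=1}^d\Big(m_l-\frac{V_l}{p_l}\Big)-O(\eta)\ge1+A(\eps)-O(\eta).
\]
This is false once $\eta$ is small enough. We fix such an $\eta$.

\emph{The path.}
Consider a randomized policy, and suppose some epochs have been fixed. For every value of its random seed, the policy fails in some ending of the next epoch. So there is an ending in which it fails with probability at least $1/(d+1)$. Append that ending and repeat. The resulting path does not depend on the seed. By the reverse Fatou lemma, the policy fails in infinitely many epochs with probability at least $1/(d+1)$. Hence $(\alpha,1+\eps)$ is not achievable.

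\emph{The reflected pair.}
We used three properties of a block: its bound of $\eta N$ jobs, its two surcharges, and the inequality in Lemma~\ref{lem:block}. All three are symmetric in time and money, as is the pair $v=b$. Exchanging the two parameters of every block therefore proves the claim for $(1+\eps,\alpha)$. \qedwhite
\end{proof}

\subsection{Returning to fixed width policies}\label{sec:fixed}

We now prove Theorem~\ref{thm:fixed}. First let $(\alpha-1)(\beta-1)>1/4$, and use the units of Section~\ref{sec:menus}. Choose $0<\eps<\beta-1$ such that $\mu:=1/(4\eps)<\alpha-1$. For each type, take the menu $F$ of a job of size 1, and apply \eqref{eq:f} with $L=1/\mu$ and $z\equiv\eps$. Inequalities \eqref{eq:price}, \eqref{eq:total} and \eqref{eq:pay} hold for any positive $\eps$ and $\mu$.

Since $1-\eps/\theta\le\theta/(4\eps)$, we have $f\le\mu\theta$. So the point $(u,y)=(\int f,\,C(\int f))$ satisfies, for every $(u^*,y^*)\in F$,
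\[
 u\le u^*+\mu y^*,\qquad y\le C_\infty+\eps u^*+\int_{u^*}^\infty\theta\le y^*+\eps u^* .
\]
Give the type a width whose outcome at size 1 is at most $(u+\delta,y+\delta)$. Menus and outcomes scale linearly with size. Also $\sum_{j\le n}x_j\le bn/\lambda+o(n)$, by Lemma~\ref{lem:menu}(b) and $s(k)\le k$. These widths therefore achieve $(1+\mu+\delta b/\lambda,\ 1+\eps+\delta b/\lambda)$, which is at most $(\alpha,\beta)$ for small $\delta>0$.

Now let $(\alpha-1)(\beta-1)<1/4$, and put $p=\sqrt{(\beta-1)/(\alpha-1)}$. We use the parts and units of Section~\ref{sec:lower}, with $v=b=1+\eta$. Each epoch has two consecutive blocks starting at time $N$:
\begin{itemize}
\item Odd epochs have a $(1/p,1)$-block followed by a $(1,1/\eta)$-block.
\item Even epochs have a $(1,p)$-block followed by a $(1/\eta,1)$-block.
\end{itemize}
Run the blocks wide then narrow in odd epochs, and narrow then wide in even epochs. By (F), the pair $(v,b)$ is feasible.

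The first block of every epoch has type $p$, and a fixed width policy gives all jobs of this type the same outcome $(u,y)$. Suppose the policy satisfies \eqref{eq:goal}. In late odd epochs, Lemma~\ref{lem:block} shows that the second block uses at least $(1-O(\eta))N$ time, so $u/(pR)\le\alpha-1+O(\eta)$. Late even epochs likewise give $y/R\le\beta-1+O(\eta)$. The constants depend only on $\alpha$ and $\beta$. By \eqref{eq:halfplane},
\[
 1\le\frac uR+\frac y{pR}\le p(\alpha-1)+\frac{\beta-1}p+O(\eta)=2\sqrt{(\alpha-1)(\beta-1)}+O(\eta).
\]
This is false for small $\eta$. \qedwhite

\subsection{Renting without a target}\label{sec:notarget}

Finally we prove Theorem~\ref{thm:notarget}, again in the units of Section~\ref{sec:lower}. Let $\Lambda=36\alpha$, fix an integer $d>16\beta$, and take $\eta=\Lambda^{-d}$ and $b=1+\eta$. For $1\le i\le d$, block $i$ is a $(\Lambda^i,1)$-block. The blocks follow one another from time $N$, so all checkpoints lie in $[N,2N]$. Ending $i$ stops the epoch after block $i$. Running block $i$ wide and the earlier blocks narrow has surcharge at most $2\Lambda^{i-1}N$ time and $N$ money.

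Let $v_i=3\Lambda^{i-1}$. Say that a policy fails in ending $i$ if $U(t)>2\alpha v_it$ or $V(t)>2\beta bt$ at the checkpoint $t$ of block $i$. Suppose a deterministic policy fails in no ending, and define $U_i$ and $V_i$ as in Lemma~\ref{lem:lower}. Then $U_i\le4\alpha v_i=\Lambda^i/3$, so Lemma~\ref{lem:block} gives $V_i\ge1/2$ for large $N$. Ending $d$ now gives $d/2\le4\beta b\le8\beta$, a contradiction.

Given a randomized policy, build a path by choosing in each epoch an ending in which it fails with probability at least $1/d$. Let $i$ be the largest ending that is chosen infinitely often. By (F), the pair $(v_i,b)$ is feasible. With probability at least $1/d$, the policy fails in infinitely many epochs with ending $i$, and then it violates \eqref{eq:goal} for $v=v_i$. \qedwhite

\section{Conclusion}
When the job mix need not converge, an online renter can no longer match the offline optimum, even if unit jobs arrive at unit intervals. On regular paths with a feasible target and known job sizes, a budget overrun of $\eps\le1/2$ yields a worst-case response time factor of exactly $1+A(\eps)=\ln(1/\eps)+O(1)$, while fixed widths need $1+1/(4\eps)$. Our worst case ranges over all finite sets of concave speedup functions. The frontier for a given family, such as Amdahl's law, remains open.

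\begin{thebibliography}{99}

\bibitem{aspnes}
Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O.: On-line routing of virtual circuits with applications to load balancing and machine scheduling. J. ACM \textbf{44}(3) (1997)

\bibitem{azar}
Azar, Y., Bhaskar, U., Fleischer, L., Panigrahi, D.: Online mixed packing and covering. In: SODA (2013)

\bibitem{balseiro}
Balseiro, S.R., Lu, H., Mirrokni, V.: The best of many worlds: Dual mirror descent for online allocation problems. Operations Research \textbf{71}(1) (2023)

\bibitem{braverman}
Braverman, M., Liu, J., Mao, J., Schneider, J., Xue, E.: Optimally pacing budget spending and learning. arXiv:2610.11074 (2026)

\bibitem{elyaniv}
El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica \textbf{30}(1) (2001)

\bibitem{feldman}
Feldman, J., Korula, N., Mirrokni, V., Muthukrishnan, S., P\'al, M.: Online ad assignment with free disposal. In: WINE (2009)

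\bibitem{immorlica}
Immorlica, N., Sankararaman, K.A., Schapire, R., Slivkins, A.: Adversarial bandits with knapsacks. J. ACM \textbf{69}(6) (2022)

\bibitem{rent}
Li, Z., Berg, B., Mukhopadhyay, A., Harchol-Balter, M.: How to rent GPUs on a budget. arXiv:2406.15560 (2024)

\bibitem{meanfield}
Li, Z., Harchol-Balter, M., Berg, B.: Mean field optimal core allocation across malleable jobs. arXiv:2602.01411 (2026)

\bibitem{boa}
Li, Z., Zhu, C., Mukhopadhyay, A., Harchol-Balter, M., Berg, B.: BOA Constrictor: Squeezing performance out of GPUs in the cloud via budget-optimal allocation. arXiv:2602.01404 (2026)

\bibitem{mannor}
Mannor, S., Tsitsiklis, J.N., Yu, J.Y.: Online learning with sample path constraints. Journal of Machine Learning Research \textbf{10} (2009)

\end{thebibliography}

\end{document}
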